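# Learning Vector Autoregressive Models with Cyclic Latent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the graph of a vector autoregressive (VAR) model is determined when some of its processes are hidden. Salehkaleybar, Etesami, Kiyavash and Zhang treated the case in which the latent processes form a directed tree, each has a private observed parent, and the latent noise is weak. We replace their structural hypothesis by two matching conditions, which allow latent cycles and require no private parents or children. For almost all weights, the total weights of the latent paths then determine the number of latent processes, all edges among them, and all edges into observed processes. We give a necessary and sufficient graphical condition for the whole transition matrix to be determined within this class, up to the labels and scales of the latent processes. With uncorrelated noises and further matching conditions, these conclusions follow from the autocovariances without any bound on the latent noise. Only second moments are used, so Gaussian models are covered.

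## 1 Introduction

Economic and neural time series are usually recorded from only part of a larger system. The unrecorded variables respond to the recorded ones, act back on them, and often form feedback loops of their own. A basic model of this situation is

$$
\begin{bmatrix}\vec X(t+1)\\ \vec Z(t+1)\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}\vec X(t)\\ \vec Z(t)\end{bmatrix}
+\begin{bmatrix}\vec\omega_X(t+1)\\ \vec\omega_Z(t+1)\end{bmatrix},\tag{1}
$$

where $\vec X(t)\in\mathbb R^n$ is observed, $\vec Z(t)\in\mathbb R^m$ is latent, and $m\ge1$ is unknown.

Salehkaleybar et al. [1] recover the graph of (1) in two steps. When $A_{22}$ is acyclic and the latent noise is weak, regression reveals the lengths of the latent paths between observed nodes. Their main theorem [1, Theorem 2] then states that these lengths determine the supports of $A_{12}$ and $A_{22}$, and a superset of the support of $A_{21}$. It assumes the following *tree condition*:

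- the latent nodes form a directed tree;
- each latent node has a private observed parent, shared with no other latent node;
- each leaf has an observed child shared with no other leaf.

They leave cyclic $A_{22}$ open.

**Contributions:** Our main result, Theorem 3, identifies the supports of $A_{12}$ and $A_{22}$ without any of the three parts of the tree condition. It also says exactly when $A_{21}$ is identified, and in that case it recovers all the weights. Its hypotheses are two matching conditions, which are sharp in the sense of Theorem 2.

We use the values of the path coefficients, which the regression already estimates, whereas [1] keeps only their supports. This is necessary even for trees. Example 1 gives two different trees that satisfy the tree condition and have the same path lengths, so [1, Theorem 2] does not hold as stated.

For weak latent noise, we extend the regression step to cyclic $A_{22}$ (Proposition 1). Theorem 1 removes the weak-noise requirement under further matching conditions, which still permit $A_{12}$ to have rank one. Finally, we give an exhaustive algorithm for the whole class, and a polynomial-time algorithm for a subclass in which $A_{11}$ and $A_{22}$ may have any support.

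**Related works:** Jalali and Sanghavi [2] recover the observed interactions when these are sparse and the latent effects are spread out. Geiger et al. [3] assume that $A_{12}$ has full column rank. They identify $A_{11}$ and part of $A_{12}$ for non-Gaussian noise, and obtain finitely many candidates for $A_{11}$ from covariances when $A_{21}=0$. The methods of [4, 5] recover relations among the measured variables. None of these gives the latent graph, which is recovered for polytrees in [6]. Du and Li [7] reduce realizability on a prescribed support to polynomial equations. For static models, general latent structure is studied in [8, 9] using non-Gaussianity or heterogeneity, and cyclic Gaussian models with parentless latent variables are studied in [10].

Several of our tools have precedents. Looking for sparse vectors in a row space comes from [11, 12]. The expansion condition of [12], imposed on $A_{21}$, already identifies that block, and it implies the hypothesis of Theorem 3(c). Lemma 1 is a matrix form of classical facts about minimal presentations of transversal matroids [13]. Lemma 2 combines the infinitesimal similarity test of [14] with a dimension count of the kind used for static models in [15]. The description of models with equal covariances goes back to [16]. To our knowledge, no earlier result identifies a general cyclic latent graph in (1) from second moments.

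## 2 Problem Definition

We write $Supp(M)$ for the support of a matrix, $|M|$ for its number of nonzero entries, $M_g$ for its row $g$, and $\|M\|$ for its spectral norm. The graph of the transition matrix $A$ has an edge $u\to v$ when $A_{vu}\ne0$. Self-loops are allowed.

A node $v$ has children $\mathcal C_v$ and parents $\mathcal P_v$. The observed parents form $\mathcal P^O_v$ and the latent ones form $\mathcal P^Z_v$. For a set $W$ of nodes, $\mathcal P^O_W=\bigcup_{h\in W}\mathcal P^O_h$.

### 2.1 System Model

The noises in (1) are white and mutually uncorrelated, with positive definite covariances $\Sigma_X$ and $\Sigma_Z$. The model is *diagonal* if both covariances are diagonal. The spectral radius of $A$ is below one, the process is stationary, and $\gamma_X(k)=\mathbb E[\vec X(t)\vec X(t-k)^T]$.

The *linear measurements* of $A$ are the matrices

$$A_0^*=A_{11},\qquad A_k^*=A_{12}A_{22}^{k-1}A_{21}\quad(k\ge1).$$

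In [1] this name refers to their supports. A *realization* is any real block matrix $A'$, with any number of latent nodes, that has the same linear measurements as $A$.

**Definition 1.**

- A matrix is *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. For a diagonal model, the noise variances are included among these numbers.
- Two transition matrices are *isomorphic* if they differ only by relabeling and rescaling the latent processes.
- A member of a family of models or realizations is *simplest* if it has the fewest latent nodes and, subject to this, the fewest edges.

On each graph, Lebesgue-almost all parameters are generic. Competing models need not be generic unless we say so.

**Assumption 1.** Every latent node has an observed descendant, and the latent nodes can be assigned distinct children, observed or latent.

**Assumption 2.** Every latent node has an observed parent. Moreover, for every latent node $g$ and every nonempty set $W$ of other latent nodes,

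$$\delta(g,W):=|\mathcal P^O_W\setminus\mathcal P^O_g|-|W|\ \ge\ 0 .$$

By Hall's theorem, the inequalities say that the latent nodes other than $g$ can be assigned distinct observed parents outside $\mathcal P_g$. In particular, $m\le n$.

The tree condition implies both assumptions, with the tree directed away from a root as in the examples of that condition in [1]. For Assumption 1, assign a latent child to each inner node and an unshared observed child to each leaf. For Assumption 2, use the private parents. Private parents are not necessary: Assumption 2 also holds if $m\ge4$ and there is one observed parent for each pair of latent nodes.

## 3 Identifiability of the Linear Measurements

We first extend the projection argument of [1, Proposition 1] to cyclic latent graphs.

**Proposition 1.** *Suppose $A_{22}$ has spectral radius below one. Put $\kappa=\sum_{k\ge0}\|A_{22}^k\|$ and $\beta=1+\sum_{k\ge0}\|A_k^*\|$. Let $B_0^*,\dots,B_p^*$ be the coefficients of the population regression of $\vec X(t+1)$ on $\vec X(t),\dots,\vec X(t-p)$. Then for $k\le p$,*

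$$\|B_k^*-A_k^*\|\le\frac{\beta\,\|A_{12}\|}{\lambda_{\min}(\Sigma_X)^{1/2}}\Big(\kappa\|\Sigma_Z\|^{1/2}+\|A_{22}^p\|\,\|\mathrm{Cov}\,\vec Z(t)\|^{1/2}\Big).$$

This bound is useful only for weak latent noise. To treat arbitrary noise levels, call a latent node *deep* if it has no observed child. Let $J$ be the set of observed nodes that have a latent parent.

**Assumption 3.**

(i) Every nonempty set $W$ of non-deep latent nodes has more than $|W|$ observed children.

(ii) For every latent node $g$ with a deep parent, the nodes of $J$ together with the latent nodes other than $g$ can be assigned distinct parents outside $\mathcal P_g$, in such a way that latent nodes are assigned observed parents.

Part (ii) is vacuous when no node is deep. It also follows from Assumption 2 when every node of $J$ has a self-loop and no latent child.

**Theorem 1.** *Let a generic diagonal model satisfy Assumptions 1–3, and consider all diagonal models with the same autocovariances $\gamma_X$. The true model is simplest among them, and every simplest one has the same linear measurements as the true model. If no node is deep, every simplest one has a transition matrix isomorphic to $A$.*

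There is no condition on the sizes of the noise variances. Examples 3 and 4 show that neither part of Assumption 3 can be omitted.

The proof has two steps. A dimension count shows that the change of state coordinates leading to an equally sparse model is algebraic over the entries of $A$ alone. It therefore cannot be tuned to the noise variances, and this prevents it from mixing observed coordinates into latent ones.

## 4 Learning the Unobserved Network

We first determine what the linear measurements identify, and then give two algorithms.

### 4.1 Latent Sub-network Is a General Directed Graph

**Theorem 2.** *A generic $A$ satisfying Assumptions 1 and 2 is a simplest realization of its linear measurements. Conversely, if Assumption 1 fails, there is a realization with fewer latent nodes. If Assumption 2 fails and $A_{12},A_{22}$ have no zero entries, then $A$ is not simplest.*

Thus Assumption 1 is necessary, and Assumption 2 is the weakest condition on $Supp(A_{21})$ alone that gives the first conclusion. Simplest realizations need not be unique, and the following definition describes the obstruction.

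**Definition 2.** A latent node $h$ *dominates* another latent node $g$ if $\mathcal C_g\subseteq\mathcal C_h$ and $\mathcal P^Z_h\subseteq\mathcal P^Z_g$. The node $g$ is *tied* if some nonempty set $W$ of nodes dominating $g$ satisfies

$$\delta(g,W)=0\qquad\text{and}\qquad\mathcal P^O_W\cap\mathcal P^O_g\ne\emptyset .$$

For instance, take the edges $1\to h$, $2\to g$, $3\to h$, $3\to g$, $g\to4$, $h\to4$ and $h\to5$. Here $g$ is tied, and the edge $3\to g$ can be traded for $1\to g$.

**Theorem 3 (main theorem).** *Let $A$ be generic and satisfy Assumptions 1 and 2.*

*(a) Let $A'$ be a simplest realization satisfying Assumption 2. After relabeling its latent nodes,*

$$A'_{11}=A_{11},\qquad Supp(A'_{12})=Supp(A_{12}),\qquad Supp(A'_{22})=Supp(A_{22}),$$

*and every latent node that is not tied in $A$ has the same observed parents in both graphs.*

*(b) All such $A'$ are isomorphic to $A$ if and only if no node of $A$ is tied. If $g$ is tied, the graph of some such $A'$ differs from that of $A$ exactly in the observed parents of $g$.*

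*(c) If $\delta(g,W)\ge1$ for all $g$ and $W$, then every simplest realization is isomorphic to $A$, with no assumption on its graph.*

By Theorems 1 and 2, generic members of our classes are automatically simplest. This gives a statement that involves no preference for sparse models.

**Corollary 1.** *Consider either two generic matrices satisfying Assumptions 1 and 2 with equal linear measurements, or two generic diagonal models satisfying Assumptions 1–3 with equal autocovariances. They have the same number of latent nodes and, after relabeling, the same $A_{11}$, $Supp(A_{12})$ and $Supp(A_{22})$. If one of them has no tied node, their transition matrices are isomorphic.*

### 4.2 Recovery from the Linear Measurements

Below, semicolons denote vertical stacking and $\dagger$ denotes the pseudoinverse.

**Algorithm 1.** Input: $A_0^*,\dots,A_{n+1}^*$.

1. Form $M=[A_1^*;\dots;A_n^*]$ and $M_+=[A_2^*;\dots;A_{n+1}^*]$.
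2. List, up to scale, the nonzero vectors of inclusion-minimal support in the row space of $M$.
3. For each matrix $D'$ whose rows come from this list and form a basis of that space, build the candidate
$$A'_{11}=A_0^*,\quad A'_{12}=A_1^*D'^\dagger,\quad A'_{21}=D',\quad A'_{22}=(MD'^\dagger)^\dagger M_+D'^\dagger.$$
4. Output the candidates with the fewest edges.

**Proposition 2.** *Let $A$ be generic and satisfy Assumptions 1 and 2. Up to isomorphism, Algorithm 1 outputs exactly the simplest realizations that satisfy Assumption 2. For every sufficiently small $\tau>0$ there is $\varepsilon>0$ such that it outputs the same graphs when the inputs have errors at most $\varepsilon$, provided its zero tests accept numbers of modulus below $\tau$.*

Suppose $A_{22}$ has spectral radius below one. By Propositions 1 and 2, a sufficiently long regression recovers these graphs whenever $\|\Sigma_Z\|/\lambda_{\min}(\Sigma_X)$ is below a positive constant depending only on $A$. This is the weak-noise regime of [1], and it requires neither Assumption 3 nor diagonal noise.

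### 4.3 Recovery from the Autocovariances in Polynomial Time

Algorithm 1 is an exhaustive search. The next algorithm avoids the search by using the noise covariance to locate private parents. Put $H=[I_n\ \ 0]$.

**Algorithm 2.** Input: $\gamma_X(0),\dots,\gamma_X(2n+1)$.

1. By the Ho–Kalman method [17], find $\tilde A,\tilde G$ of least dimension with $\gamma_X(k)=H\tilde A^k\tilde G$.
2. Solve the following linear equations for a symmetric $\tilde\Pi$: $\tilde\Pi H^T=\tilde G$, and the observed block of $\tilde Q=\tilde\Pi-\tilde A\tilde\Pi\tilde A^T$ is diagonal.
3. Change coordinates by $\vec Z\leftarrow\vec Z-\tilde Q_{21}\tilde Q_{11}^{-1}\vec X$, updating $\tilde A$ and $\tilde Q$.
4. Compute $\tilde A_{21}^T\tilde Q_{22}^{-1}\tilde A_{21}$. For each inclusion-minimal nonempty row support, select one row index having that support.
5. Let $V$ consist of the selected columns of $\tilde A_{21}$. Change coordinates by $\vec Z\leftarrow V^{-1}\vec Z$ and output $\tilde A$.

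**Proposition 3.** *In a generic diagonal model, suppose that every latent node has a private observed parent, and that every nonempty set $W$ of latent nodes has more than $|W|$ observed children. Then Algorithm 2 outputs a matrix isomorphic to $A$, using a number of arithmetic operations polynomial in $n$.*

## 5 Examples

In each example, every latent node has exactly one observed parent. That parent is a separate node with no other edges.

**Example 1: Path lengths do not determine a tree.** Take latent nodes $a,b,c,d,g$ and two further observed nodes $x,y$, with edges

$$a\to b\to c\to d\to y,\qquad b\to x,\qquad c\to x,\qquad g\to x.$$

Form $G_1$ by adding $a\to g$, and $G_2$ by adding $b\to g$. Both satisfy the tree condition, since the leaves $d$ and $g$ have different children. In both graphs the latent paths have these lengths:

| From the observed parent of | $a$ | $b$ | $c$ | $d$ | $g$ |
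|---|---|---|---|---|---|
| to $x$ | 3, 4 | 2, 3 | 2 | none | 2 |
| to $y$ | 5 | 4 | 3 | 2 | none |

The root has two children in $G_1$ and one in $G_2$, so the trees are not isomorphic. No node is tied, and Theorem 3 recovers either network from the values of its measurements.

**Example 2: A cyclic network behind one node.** Take any strongly connected latent graph with a self-loop at every node. Give one latent node two observed children, each with a self-loop. Assumptions 1–3 hold and no node is tied. Corollary 1 therefore identifies the entire matrix without any bound on the latent noise, although $A_{12}$ has rank one.

**Example 3: Assumption 3(i) cannot be omitted.** Take latent nodes $h,g$ and observed nodes $j,i$. Give the edges $h\to j$, $g\to i$, $h\to g$, $j\to i$ the weights $1,1,e,b$, where the ones fix the latent scales. The tree condition holds. The parts of $X_j(t)$ and $X_i(t+1)$ not explained by the private parents form the white pair

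$$\omega_h(t-1)+\omega_j(t),\qquad (e+b)\,\omega_h(t-1)+b\,\omega_j(t)+\omega_g(t)+\omega_i(t+1).$$

Let $\sigma=\mathrm{Var}\,\omega_j$. Replace $(e,b)$ by $(e+b,0)$, and add $b\sigma/(e+b)$, $-b\sigma/(e+b)$ and $-be\sigma$ to the noise variances of $h,j,i$. The covariance of the pair is unchanged, as are the responses to the private parents. For small $|b|$ all variances remain positive. Hence a model without the edge $j\to i$ has the same autocovariances.

**Example 4: Assumption 3(ii) cannot be omitted.** Take latent edges $q\to h$, $q\to p$, $p\to g$, $h\to g$ with weights $a,b,e,f$. Give $h$ two observed children $\vec X_1$, with weight vector $c$ and noise $\vec\omega_1$ of covariance $\Sigma_1$. Give $g$ two other observed children $\vec X_2$, and include all four edges from $\vec X_1$ to $\vec X_2$. Assumptions 1, 2 and 3(i) hold.

Put $y=-f/(c^T\Sigma_1^{-1}c)$, $r=y\Sigma_1^{-1}c$ and $\eta=y/(abe)$. Replacing $Z_g$ by $Z_g+r^T\vec X_1$ deletes $h\to g$ and creates no edge, but it adds $r^T\vec\omega_1$ to the noise of $g$. Drop this term, and instead add $\eta$, $-a^2\eta$ and $r^T\Sigma_1r-b^2e^2\eta$ to the noise variances of $q,h,g$. The part of $(\vec X_1,Z_g)$ not explained by the private parents is white, and this exchange preserves its covariance. For small $|f|$ we obtain a diagonal model with the same autocovariances and one edge fewer.

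## 6 Conclusion and Future Work

Matching conditions suffice to identify a latent VAR network with cycles, and within this class ties are the only obstruction to identifying the whole transition matrix from its linear measurements. Our results concern generic parameters and population moments. We have not derived sample-size bounds or run experiments. It remains open whether Algorithm 1 can be made efficient in general, and whether Assumption 3 can be replaced by a necessary and sufficient graphical condition.

## Appendix A. Preliminaries

Write $B,C,D,E$ for $A_{11},A_{12},A_{21},A_{22}$. Let $\mathbb Q(M)$ be the field generated by the entries of $M$. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. We use four standard facts.

**(F1)** If a matrix has full row rank, its rows can be matched to distinct columns through nonzero entries. The converse holds for generic matrices. Both statements follow by expanding minors.

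**(F2)** A triple $(C,E,D)$ has least dimension among those generating the sequence $(CE^kD)_{k\ge0}$ if and only if $(C,E)$ is observable and $(E,D)$ is controllable. Every other generating triple of that dimension is then $(CT^{-1},TET^{-1},TD)$ for some invertible $T$ [18].

**(F3)** Observability of $(C,E)$ implies Assumption 1, and the converse holds for generic matrices. This is the dual of the structural controllability theorem [19].

**(F4)** A finitely generated field extension $\mathbb F/\mathbb K$ of characteristic zero is algebraic if every derivation of $\mathbb F$ that vanishes on $\mathbb K$ is zero [20, VIII.5].

Call a nonzero vector $x$ in a subspace *elementary* if every vector of the subspace supported in $Supp(x)$ is a multiple of $x$. Equivalently, $x$ has inclusion-minimal support.

**Lemma 1.** *(a) If $D'$ has full row rank and its rows are elementary in its row space, then $D'$ satisfies Assumption 2. The converse holds if $D'$ is generic.*

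*(b) Let $D$ be generic and satisfy Assumption 2. If a real row vector $w$ has support $\{g\}\cup W$, with $W\neq\emptyset$ and $g\notin W$, then*

$$|wD|\ge|D_g|+\delta(g,W).$$

*Consequently $|TD|\ge|D|$ for every invertible $T$.*

*Proof.* (a) Given full row rank, row $g$ is elementary exactly when the other rows are independent on the columns outside $Supp(D'_g)$. Now apply (F1) and Hall's theorem. In the converse, full row rank follows by extending the matching of the other rows with a parent of $g$.

(b) Normalize $w_g=1$, so that $\mathbb Q(w)$ has transcendence degree at most $|W|$. Suppose $wD$ vanishes at $r$ columns in $\mathcal P^O_g\cup\mathcal P^O_W$. In each of these columns, one nonzero entry of $D$ is a rational function of $w$ and the other entries of that column. Hence

$$|D|\le\operatorname{trdeg}\mathbb Q(D,w)\le|D|-r+|W|.$$

So $r\le|W|$, which is the claimed bound. For the last statement, permute the rows of $T$ so that its diagonal has no zeros, and apply the bound row by row. ∎

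**Lemma 2.** *Let $A$ be generic and satisfy Assumptions 1 and 2. Let*

$$A'=SAS^{-1},\qquad S=\begin{bmatrix}I&0\\TK&T\end{bmatrix},\tag{2}$$

*with $T$ invertible. Suppose that one of the following holds:*

1. *$K=0$;*
2. *Assumption 3 holds, all columns of $K$ lie in $E(\ker C)$, and the columns indexed outside $J$ vanish.*

*Then $|A'|\ge|A|$. If equality holds, the latent processes of $A'$ can be rescaled so that $A'$ is generic and the entries of $S$ are algebraic over $\mathbb Q(A)$.*

*Proof.* From (2),

$$C'=CT^{-1},\qquad E'=T(E+KC)T^{-1}.$$

Thus $(C',E')$ is observable along with $(C,E)$, and $E'(\ker C')=TE(\ker C)$.

*Scaling.* For each latent $h$, fix an edge of $A$ from an observed node into $h$, and call its weight $d_h$. In $A'$, each latent $h$ has an edge to a node strictly closer to the observed set, by (F3). Rescale the latent processes of $A'$, in order of increasing distance, so that this edge has weight $d_h$. This leaves $K$ unchanged and puts every $d_h$ in $\mathbb Q(A')$.

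*Differentiation.* Let $\mathbb F=\mathbb Q(A,S)$, and let $\partial$ be a derivation of $\mathbb F$ that vanishes on $\mathbb Q(A')$. Differentiating (2) gives

$$sA-As=-\partial A,\qquad s:=S^{-1}\partial S=\begin{bmatrix}0&0\\T^{-1}\partial(TK)&T^{-1}\partial T\end{bmatrix}.\tag{3}$$

In case 1, the lower left block of $s$ is zero. In case 2, the columns of $TK$ lie in $E'(\ker C')$. This space has a basis over $\mathbb Q(A')$, so it also contains the columns of $\partial(TK)$. The lower left block of $s$ therefore has its columns in $E(\ker C)$, and those outside $J$ vanish. By Assumption 3(i) and (F1), $\ker C$ is spanned by the coordinate vectors of the deep nodes. So only rows of nodes with a deep parent can be nonzero in this block.

Let $F_g$ be the set of latent nodes other than $g$, together with $J$ if we are in case 2 and $g$ has a deep parent. Write $s=s^0+\theta$, where $\theta$ is the diagonal part of $s$. The observed rows of $s^0$ vanish, and its row $g$ is supported on $F_g$. Both $\partial A$ and $\theta A-A\theta$ vanish outside $Supp(A)$, so (3) gives

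$$(s^0A-As^0)_{gu}=0\qquad\text{for all latent }g\text{ and all }u\notin\mathcal P_g.\tag{4}$$

*Solving (4).* Regard (4) as a linear system in the unknowns $s^0_{gv}$, $v\in F_g$. Its coefficients are integer polynomials in the nonzero entries of $A$. If we set $E=0$ in these coefficients, it splits into one system for each $g$:

$$\sum_{v\in F_g}s^0_{gv}A_{vu}=0\qquad(u\notin\mathcal P_g).$$

Assumption 2 or 3(ii) matches $F_g$ to distinct parents outside $\mathcal P_g$ without using an entry of $E$. By (F1), each of these systems has only the zero solution. Some maximal minor of (4) is therefore a nonzero polynomial, and it does not vanish at the generic matrix $A$. Hence $s^0=0$.

At the edge of weight $d_h$, equation (3) now reads $\theta_{hh}d_h=-\partial d_h=0$. So $s=0$, and $\partial$ vanishes on $S$ and on $A$.

*Counting.* By (F4), $\mathbb F$ is algebraic over $\mathbb Q(A')$. Therefore

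$$|A|=\operatorname{trdeg}\mathbb Q(A)\le\operatorname{trdeg}\mathbb F=\operatorname{trdeg}\mathbb Q(A')\le|A'|.$$

If $|A'|=|A|$, both inequalities are equalities. The first then makes $\mathbb F$ algebraic over $\mathbb Q(A)$, and the second makes $A'$ generic. ∎

## Appendix B. Proof of Proposition 1

Iterating the latent equation $p$ times gives

$$\vec X(t+1)=\sum_{k=0}^pA_k^*\vec X(t-k)+\vec\omega_X(t+1)+\vec\xi,\qquad \vec\xi=\sum_{k=0}^{p-1}CE^k\vec\omega_Z(t-k)+CE^p\vec Z(t-p).$$

Let $\Gamma$ be the covariance of the stacked regressors, and let $L=[B_0^*-A_0^*,\dots,B_p^*-A_p^*]$. The noise $\vec\omega_X(t+1)$ is orthogonal to the regressors, so $L$ is the coefficient matrix of the projection of $\vec\xi$ onto them. For a unit vector $v$, it follows that

$$\lambda_{\min}(\Gamma)^{1/2}\|v^TL\|\le\mathrm{Var}(v^T\vec\xi)^{1/2}\le\|C\|\big(\kappa\|\Sigma_Z\|^{1/2}+\|E^p\|\,\|\mathrm{Cov}\,\vec Z(t)\|^{1/2}\big).$$

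It remains to bound $\Gamma$ from below. On the unit circle, put $P(z)=I-\sum_{k\ge0}A_k^*z^{k+1}$ and $\Phi(z)=\sum_{k\in\mathbb Z}\gamma_X(k)z^k$. Letting $p\to\infty$ above shows that $P\Phi P^{\mathsf H}$ is $\Sigma_X$ plus the spectral density of the filtered latent noise. Thus $P\Phi P^{\mathsf H}\succeq\Sigma_X$. Since $\|P\|\le\beta$, we get $\Phi\succeq\lambda_{\min}(\Sigma_X)\beta^{-2}I$. The block Toeplitz matrix $\Gamma$ inherits this bound. ∎

## Appendix C. Proof of Theorem 1

Put $Q=\mathrm{diag}(\Sigma_X,\Sigma_Z)$, and let $\Pi=A\Pi A^T+Q$ be the state covariance. Then $\gamma_X(k)=HA^k\Pi H^T$ for $k\ge0$.

*Step 1: the number of latent nodes.* An $A$-invariant subspace of $\ker H$ corresponds to an $E$-invariant subspace of $\ker C$. So $(H,A)$ is observable by (F3).

The controllability matrix of $(A,\Pi H^T)$ is rational in the parameters. At $B=C=E=0$ and $Q=I$, we have $\Pi H^T=[I;0]$ and $A\Pi H^T=[0;D]$. These have joint rank $n+m$ by Lemma 1(a). Hence the pair is controllable at generic parameters.

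By (F2), every model with the same autocovariances has at least $m$ latent nodes. Take a diagonal one with exactly $m$, and mark its quantities by primes. By (F2) there is an invertible $S$ with

$$A'=SAS^{-1},\qquad HS=H,\qquad \Pi'H^T=S\Pi H^T.$$

The middle equation gives $S$ the form (2).

*Step 2: the noise equations.* The symmetric matrix $S^{-1}\Pi'S^{-T}-\Pi$ annihilates $H^T$, so it equals $\mathrm{diag}(0,\Delta)$ for some symmetric $\Delta$. Therefore

$$S^{-1}Q'S^{-T}=Q+\mathrm{diag}(0,\Delta)-A\,\mathrm{diag}(0,\Delta)A^T.$$

Since $S^{-1}=\begin{bmatrix}I&0\\-K&T^{-1}\end{bmatrix}$, the blocks of this equation are

$$\Sigma'_X=\Sigma_X-C\Delta C^T,\qquad K\Sigma'_X=E\Delta C^T,\tag{5}$$

$$K\Sigma'_XK^T+T^{-1}\Sigma'_ZT^{-T}=\Sigma_Z+\Delta-E\Delta E^T.\tag{6}$$

By Assumption 3(i), Hall's theorem and (F1), the nonzero columns of $C$ remain independent after any one row is deleted. Each row of $C$ is thus a combination of the other rows. So for every observed $j$ there is a vector $u^j$ over $\mathbb Q(A)$ with

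$$C^Tu^j=0,\qquad u^j_j=1.$$

By (5), $C\Delta C^T$ is diagonal. It annihilates every $u^j$, so it is zero. Hence $\Sigma'_X=\Sigma_X$, the columns of $\Delta C^T$ lie in $\ker C$, and

$$K=E\Delta C^T\Sigma_X^{-1}.$$

This $K$ satisfies case 2 of Lemma 2. Thus $|A'|\ge|A|$, and the true model is simplest.

*Step 3: the case of equality.* Suppose $|A'|=|A|$. After the rescaling in Lemma 2, the entries of $K$ and $T$ are algebraic over $\mathbb Q(A)$. Write $\sigma_i$ for the diagonal entries of $\Sigma_X$. From $K\Sigma_Xu^j=0$ we get

$$\sum_i\sigma_i\,u^j_i\,K_{gi}=0\qquad\text{for every latent }g.$$

By genericity, the $\sigma_i$ are linearly independent over the algebraic closure of $\mathbb Q(A)$. Every term therefore vanishes, and the term $i=j$ gives $K_{gj}=0$. So $K=0$, and $A'$ has the same linear measurements as $A$.

If no node is deep, $C$ is injective, and $C\Delta C^T=0$ gives $\Delta=0$. By (6), $T\Sigma_ZT^T$ is then diagonal:

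$$\sum_h(\Sigma_Z)_{hh}T_{gh}T_{g'h}=0\qquad(g\ne g').$$

The same independence argument gives $T_{gh}T_{g'h}=0$ for every $h$. Hence $T$ is monomial. ∎

## Appendix D. Proof of Theorem 2

The pair $(C,E)$ is observable by (F3), and $(E,D)$ is controllable because $D$ has full row rank. By (F2), every realization has at least $m$ latent nodes, and one with exactly $m$ has the form

$$B'=B,\qquad C'=CT^{-1},\qquad D'=TD,\qquad E'=TET^{-1}.\tag{7}$$

Case 1 of Lemma 2 gives $|A'|\ge|A|$.

If Assumption 1 fails, (F3) and (F2) give a realization with fewer latent nodes.

Now let $C$ and $E$ have no zero entries, and suppose $\delta(g,W)<0$. There is a nonzero row vector $w$, supported in $W$, such that $wD$ vanishes outside $\mathcal P^O_g$. Take $T=I+\alpha e_gw$, whose inverse is $I-\alpha e_gw$. Then (7) creates no edge, and a suitable $\alpha$ cancels an entry of $C$.

Finally, suppose a latent node $h$ has no observed parent. If $m\ge2$, then $\delta(g,\{h\})<0$ for any other $g$, and the preceding case applies. If $m=1$, the node can be deleted. ∎

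## Appendix E. Proof of Theorem 3

By Appendix D, a simplest realization has the form (7) with $|A'|=|A|$. By Lemma 2, it is generic after rescaling. Put $R=T^{-1}$.

**Part (a).** By Lemma 1(a), each row $D'_g$ is elementary in the common row space of $D$ and $D'$. So $T_g$ spans the solutions $w$ of the linear equations saying that $wD$ vanishes outside $Supp(D'_g)$. These equations have coefficients in $\mathbb Q(D)$. After a further rescaling, which does not change supports, we may assume that $T$ has entries in $\mathbb Q(D)$. Relabel the latent nodes of $A'$ so that $T$ has no zero on its diagonal.

The nonzero entries of $C$ and $E$ are algebraically independent over $\mathbb Q(D)$. Hence no cancellation occurs in $CR$ or $TER$. With bars for supports and $\circ$ for the Boolean product,

$$\bar C'=\bar C\circ\bar R,\qquad \bar E'=\bar T\circ\bar E\circ\bar R.$$

The support of an invertible matrix contains a permutation matrix. Therefore $|C'|\ge|C|$ and $|E'|\ge|\bar T\circ\bar E|\ge|E|$. Also $|D'|\ge|D|$ by Lemma 1(b). As $|A'|=|A|$, all of these are equalities.

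Since $\bar T$ contains the identity, it follows that $\bar T\circ\bar E=\bar E$. This says that

$$T_{gh}\ne0\ \Longrightarrow\ \mathcal P^Z_h\subseteq\mathcal P^Z_g.\tag{8}$$

It also shows that the support of $[C';E']$ is that of $[C;E]$ multiplied on the right by $\bar R$.

Let $Y$ be the support of a row of $[C;E]$, and let $Y'=Y\circ\bar R$ be the support of the same row of $[C';E']$. Every row has $|Y'|\ge|Y|$, and the totals agree, so $|Y'|=|Y|$. Right multiplication by $R$ maps the row vectors supported in $Y$ injectively into those supported in $Y'$. By dimension, this map is onto. For $g\in Y'$, the preimage of $e_g^T$ is $T_g$, so

$$g\in Supp(T_g)\subseteq Y.$$

Thus $Y'=Y$, which proves $\bar C'=\bar C$ and $\bar E'=\bar E$. The same inclusion shows that $T_{gh}\ne0$ implies $\mathcal C_g\subseteq\mathcal C_h$. Together with (8), this means that every node of

$$W_g:=Supp(T_g)\setminus\{g\}$$

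dominates $g$.

Suppose $W_g\ne\emptyset$. By Lemma 1(b), no row of $D'$ has fewer nonzero entries than the corresponding row of $D$. Since $|D'|=|D|$, we get $|D'_g|=|D_g|$ and $\delta(g,W_g)=0$. If $\mathcal P^O_{W_g}$ were disjoint from $\mathcal P^O_g$, then $D'_g$ would be $T_{gg}D_g$ plus a nonzero vector with disjoint support. That would give $|D'_g|>|D_g|$. So $g$ is tied.

Consequently, if $g$ is not tied, then $T_g=T_{gg}e_g^T$ and $D'_g=T_{gg}D_g$.

**Part (b).** If no node is tied, the last sentence shows that $T$ is diagonal.

Conversely, let $W$ witness that $g$ is tied. Put $V=\mathcal P^O_W\setminus\mathcal P^O_g$ and choose $u\in\mathcal P^O_W\cap\mathcal P^O_g$. The submatrix $D_{W,V}$ is square, and it is invertible by Assumption 2 and (F1). Since $D_{W,u}\ne0$, some row $w$ of $D_{W,V}^{-1}$ has $wD_{W,u}\ne0$. Extend $w$ by zeros. Then $wD$ is nonzero at $u$ and has exactly one nonzero entry outside $\mathcal P^O_g$.

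Take $T=I+\alpha e_gw$ in (7), with $\alpha$ chosen so that $D'_{gu}=0$. Row $g$ of $D$ loses the entry $u$ and gains one entry, and the other rows are unchanged.

Right multiplication by $T^{-1}$ adds multiples of column $g$ of $[C;E]$ to the columns in $W$. Left multiplication by $T$ adds multiples of the rows in $W$ of $ET^{-1}$ to row $g$. By domination, neither operation creates an entry outside the supports of $C$ and $E$. So $|A'|\le|A|$, and Theorem 2 forces equality. Hence $A'$ is simplest, and its graph differs from that of $A$ only by one exchanged observed parent of $g$. The multiset of row supports of $D$ has changed, so $A'$ is not isomorphic to $A$.

It remains to check Assumption 2 for $A'$. If a row of $D'$ were not elementary, some nonzero combination of the other rows would be supported within its support. Subtracting a suitable multiple would give a basis of the row space with fewer than $|D'|=|D|$ nonzero entries. This contradicts Lemma 1(b). So all rows are elementary, and Lemma 1(a) applies.

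**Part (c).** Keep the scaling in which $A'$ is generic. Fix a latent $g$ and an observed $u\notin\mathcal P^O_g$. Since $\delta(g,W)\ge1$ for all $W$, the other latent nodes can be matched to distinct observed parents outside $\mathcal P^O_g\cup\{u\}$. By (F1), $D_g$ spans the vectors of the row space that vanish outside $\mathcal P^O_g\cup\{u\}$.

Now $D_g=R_gD'$. So $R_g$ is determined up to scale by linear equations whose coefficients come from columns of $D'$ other than $u$. The nonzero entries of column $u$ are algebraically independent over the field generated by those columns. Thus

$$0=D_{gu}=\sum_hR_{gh}D'_{hu}$$

forces $R_{gh}D'_{hu}=0$ for every $h$.

This holds for all observed $u\notin\mathcal P^O_g$. Whenever $R_{gh}\ne0$, the row $D'_h$ is therefore supported in $\mathcal P^O_g$, and so it is a multiple of the elementary vector $D_g$. The rows of $D'$ are independent, so there is only one such $h$. Hence $R$ is monomial. ∎

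## Appendix F. Proof of Proposition 2

Let $\mathcal O=[C;CE;\dots;CE^{n-1}]$. It is injective, because $(C,E)$ is observable and $m\le n$. We have $M=\mathcal OD$ and $M_+=\mathcal OED$. So $M$ and $D$ have the same row space, and each basis in step 3 is $D'=TD$ for an invertible $T$. Since $DD'^\dagger=T^{-1}$, the corresponding candidate is exactly (7).

By Lemma 1(a), every candidate satisfies Assumption 2. Conversely, a simplest realization satisfying Assumption 2 is generic after rescaling, by Lemma 2. The rows of its block $D'$ are then elementary, so it is a candidate up to isomorphism. This applies in particular to $A$, and the first claim follows.

Implemented by Gaussian elimination, the algorithm performs finitely many arithmetic operations and zero tests. Along the run on the exact input, every tested number is a rational function of the input that is continuous at that input. Let $\tau$ be less than half the smallest nonzero modulus tested. For small enough $\varepsilon$, each of these functions changes by less than $\tau$. By induction along the run, every thresholded test has the same outcome as the exact test. The output graphs therefore agree. ∎

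## Appendix G. Proof of Proposition 3

The hypotheses imply Assumptions 1–3, with no deep nodes. By Step 1 of Appendix C, the triple $(H,A,\Pi H^T)$ is observable and controllable. The ranks of its observability and controllability matrices start at $n$ and increase with each block until they reach $n+m\le2n$. So $n+1$ blocks suffice, and the given lags are enough for the Ho–Kalman method. By (F2), step 1 returns $\tilde A=SAS^{-1}$ and $\tilde G=S\Pi H^T$, with $S$ as in (2).

The matrix $S\Pi S^T$ solves step 2. Any other solution differs from it by $\mathrm{diag}(0,T\Delta T^T)$, where $C\Delta C^T$ is diagonal. As in Appendix C, this forces $C\Delta C^T=0$ and then $\Delta=0$. Hence $\tilde Q=SQS^T$ and $\tilde Q_{21}\tilde Q_{11}^{-1}=TK$. After step 3, we have $S=\mathrm{diag}(I,T)$.

The matrix in step 4 is then

$$(TD)^T(T\Sigma_ZT^T)^{-1}(TD)=D^T\Sigma_Z^{-1}D.$$

By genericity, the support of its row $i$ is the union of the sets $\mathcal P^O_h$ over the latent children $h$ of $i$. Each $\mathcal P^O_h$ contains a private parent, which lies in none of the other sets. So the minimal nonempty row supports are exactly the $m$ sets $\mathcal P^O_h$, and they occur exactly at private parents. It follows that $V=TN$ for a monomial matrix $N$, and step 5 outputs a matrix isomorphic to $A$.

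Every step is linear algebra on matrices of size polynomial in $n$, or a comparison of $n$ supports. ∎
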